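# The Worst-Case Null Distribution of Permutation Tests for Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

The significance of a trained classifier is often judged by retraining it on permuted labels. Golland, Liang, Mukherjee and Panchenko proved that the permuted training error concentrates when the class has finite VC dimension $V$. We determine its worst-case tail up to a factor $K^V$, with $K$ an absolute constant, for all sample sizes, class proportions and error levels. Suppose that $m\le l/2$ of the $l$ labels are positive. Up to this factor and truncation at one, the largest possible probability of making at most $k<m$ errors is
$$\Big(1+\frac{(l-2k)^2}{lV}\Big)^{V}\ \frac{\binom lk\big/\binom lm}{\sqrt{1+k(m-k)(l-2k)/l^2}} .$$
The upper bound yields a concentration inequality with optimal coefficients on the leading complexity term and on the confidence term. The lower bound comes from classes built out of error-correcting codes and binary trees.

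**Keywords:** Classification, Permutation testing, VC dimension, p-values, Chaining, Second moment method.

## 1. Introduction

In imaging and gene expression studies, a classifier is often fitted to a small sample, and a low error may be an accident of the fitting. A permutation test guards against this by asking how often the same class of classifiers does equally well on shuffled labels. We ask how large the resulting p-value can be when only the VC dimension of the class is known.

Let $G_l(\boldsymbol\pi)$ be the amount by which the best classifier improves on the training error of the constant rule $-1$ after a random permutation $\boldsymbol\pi$ of $l$ labels. Let $p_0\le1/2$ be the probability of a positive label, and put $h_0=1-2p_0$. Theorem 1 of Golland, Liang, Mukherjee and Panchenko (the extended version of Golland et al., 2005) states that, with probability at least $1-Ke^{-t/K}$,
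$$G_l(\boldsymbol\pi)\le K\min\Big(\sqrt{\frac{V\log l}{l}},\ \frac{V\log l}{lh_0^2}\Big)+\sqrt{\frac{Kt}{l}}. \tag{1}$$

We replace (1) by matching upper and lower estimates of the tail itself. One consequence is that, for $0<p_0<1/2$, with probability at least $1-e^{-t}$,
$$G_l(\boldsymbol\pi)\le\frac{V\log(1+lh_0^2/V)+KV+t}{l\,\log\big((1-p_0)/p_0\big)}. \tag{2}$$
Conditionally on the sample, which is how the test is run, we also find the worst-case critical value. It shows that the coefficients of $V\log(1+lh_0^2/V)$ and $t$ cannot be lowered in that setting.

Section 2 sets up the problem. Section 3 states and proves the main theorem, and then treats rates, critical values and the leave-one-out error. Section 4 lists open problems.

### 1.1 Related work and background

For independent labels, $G_l$ is an empirical excess risk under bounded noise. Massart and Nédélec (2006) obtained the order $V(1+\log(lh_0^2/V))/(lh_0)$ when $lh_0^2\ge V$, with a minimax lower bound that loses a factor $1-h_0$. Giné and Koltchinskii (2006) and Zhivotovskiy and Hanneke (2018) gave class-dependent refinements, with a deviation term of order $t/(lh_0)$. Bounds for independent labels transfer to permuted labels by fact (F3) below, so we take this order, rather than (1), as the benchmark. These results carry a constant in front of the rate. They therefore control the logarithm of a p-value only up to a constant factor.

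Permutation complexities and their concentration were studied by Magdon-Ismail (2010), Tolstikhin et al. (2015) and Maillard and Saumard (2026). Leboeuf et al. (2021) combine hypergeometric tails with a union bound over the growth function. Much finer distributional results are available for special classes such as cutpoints (Hothorn and Lausen, 2003).

The closest result in precision is due to Talagrand (1994). For the normalized, centered empirical process of an i.i.d. sample, he bounded the tail at a large level $M$ by $M^{-1}(KM^2/V)^Ve^{-2M^2}$. For balanced labels and moderate deviations, our estimate takes this form. For unbalanced labels, the process has a drift proportional to the size of the classifier, and both the exponent and the prefactor change.

Our upper bound borrows Talagrand's method of partitioning a class and uses the packing bound of Haussler (1995). Our lower bound uses the greedy code of Gilbert (1952).

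## 2. The Permutation Test and Its Worst-Case p-value

Fix a sample of $l$ points, $m$ of them labelled positive. We identify a classifier with the set $c\subseteq[l]=\{1,\dots,l\}$ that it labels positive. After a uniform permutation, the positive labels occupy a uniformly random $m$-element set $Y$. Put
$$S_c=2|c\cap Y|-|c|=m-|c\triangle Y|.$$
This is the sum of the permuted $\pm1$ labels over $c$. For a class $\mathcal C$ we have $lG_l(\boldsymbol\pi)=\max_{c\in\mathcal C}S_c$, and the smallest training error is $m/l-G_l(\boldsymbol\pi)$.

For integers $V\ge1$ and $1\le u\le m\le l/2$, define
$$T(u)=\max_{\mathcal C:\ \mathrm{VC}(\mathcal C)\le V}\ \mathbb P\Big(\max_{c\in\mathcal C}S_c\ge u\Big).$$
This is the largest p-value that the test can assign to an observation of $k=m-u$ training errors.

We use three parameters for the labels and three for the error level:
$$p=\frac ml,\quad h=1-2p,\quad \lambda=\log\frac{1-p}{p};\qquad \eta=\frac kl,\quad\delta=1-2\eta,\quad\theta=\log\frac{1-\eta}{\eta}.$$
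Note that $\delta=h+2u/l$, so $u\le\delta l/2$. Also $\lambda\ge2h$ and $\theta\ge2\delta$, while $\theta\le4\delta$ if $\delta^2\le1/2$. Finally, set
$$Q=\binom lk\Big/\binom lm,\qquad \phi(u)=\frac{Q}{\sqrt{1+\delta\eta u}},\qquad R=1+\frac{l\delta^2}{V},\qquad\Psi(u)=R^V\phi(u).$$
We omit the argument $u$ when it is clear. The letter $K$ denotes an absolute constant that may differ between occurrences. Constants with subscripts are fixed.

## 3. A Sharp Analysis of the Permutation Procedure

### 3.1 The tail of the permutation procedure

**Theorem 1** *For all integers $V\ge1$ and $1\le u\le m\le l/2$,*
$$\min\Big(\frac12,\ K^{-V}\Psi(u)\Big)\le T(u)\le K^V\Psi(u).$$
*The lower bound is achieved by a class containing $\emptyset$.*

**Remark**

By Lemma 3 below, $\phi(u)$ is within a constant factor of $\max_c\mathbb P(S_c\ge u)$, the worst p-value of a single classifier. The theorem therefore identifies $R^V$, up to $K^V$, as the correct Bonferroni factor for a VC class. Sauer's lemma gives $(1+l/V)^V$ instead, which is too large by about $\delta^{-2V}$ when $l\delta^2\ge V$. For fixed $V$, the theorem determines $T(u)$ up to a constant factor, uniformly in $l$, $m$ and $u$.

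The proof uses four standard facts.

**(F1)** A class on $[l]$ of VC dimension at most $V$ has at most $e^V(1+l/V)^V$ members (Sauer, 1972). For $1\le r\le l$, a subfamily with pairwise Hamming distances at least $r$ has at most $e(V+1)(2el/r)^V$ members (Haussler, 1995).

**(F2)** The moment generating function of a sum of draws without replacement is at most that of the same number of draws with replacement. For a sum $W$ of $n$ draws with values $\pm1$, of either kind, $\mathbb Ee^{t(W-\mathbb EW)}\le e^{nt^2/2}$ (Hoeffding, 1963).

**(F3)** Under $\tilde{\mathbb P}$, let each point belong to $Y$ independently with probability $p$. Then $\mathbb P(E)\le2\tilde{\mathbb P}(E)$ for every event $E$ that is increasing in $Y$. Indeed, $\tilde{\mathbb P}(E\mid|Y|=j)$ is nondecreasing in $j$, and $m$ is a median of $\mathrm{Bin}(l,m/l)$ (Kaas and Buhrman, 1980).

**(F4)** Let $B_x(n,i)=\binom nix^i(1-x)^{n-i}$, where $0<x\le1/2$ and $0\le i\le n$. By Stirling's formula, $B_x(n,i)\le K(1+nx)^{-1/2}$. If $|i-nx|\le2\sqrt{nx}$, then also $B_x(n,i)\ge K^{-1}(1+nx)^{-1/2}$.

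We begin with estimates for $Q$ and for a single classifier.

**Lemma 2** *We have $Q\ge e^{-\theta u}$ and $e^{-\lambda u-2u^2/m}\le Q\le e^{-\lambda u-u^2/l}$.*

**Proof** Write
$$Q=\prod_{i=0}^{u-1}\frac{m-i}{l-m+i+1}=e^{-\lambda u}\,\frac{\prod_{i=0}^{u-1}(1-i/m)}{\prod_{i=1}^{u}\big(1+i/(l-m)\big)}.$$
Each factor of the first product is at least $k/(l-k)=e^{-\theta}$.

In the last fraction, the denominator lies between $e^{u/l}$ and $e^{u^2/m}$, and the numerator is at most $e^{-u(u-1)/l}$. Concavity of the logarithm gives $1-i/m\ge(1-i/u)^{u/m}$. Hence the numerator is at least $(u!/u^u)^{u/m}\ge e^{-u^2/m}$. □

**Lemma 3** *(a) If $k\ge1$, then $\mathbb Ee^{-2\theta(u-S_c)_+}\le K\phi(u)$ for every $c$.*

*(b) Let $a_0=\lfloor\eta u/\delta\rfloor$ and $s=u+2a_0$. Then $a_0=\lfloor\eta s\rfloor$ and $\max(u,u/(3\delta))\le s\le u/\delta\le l/2$. Every $c$ with $|c|=s$ satisfies $\mathbb P(S_c\ge u)\ge\phi(u)/K$.*

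**Proof** Let $|c|=n$. The value $S_c=z$ determines $a=|c\setminus Y|$ and $b=|Y\setminus c|$ through
$$n-2a=z,\qquad l-n-2b=hl+z,\qquad a+b=m-z. \tag{3}$$
For $k\ge1$, it follows that
$$\mathbb P(S_c=z)=\frac{\binom na\binom{l-n}b}{\binom lm}=Q\,e^{\theta(u-z)}\,\frac{B_\eta(n,a)\,B_\eta(l-n,b)}{B_\eta(l,k)}. \tag{4}$$

(a) Let $n_1=\min(n,l-n)$. By (F4), the binomial factor in (4) belonging to the larger of $n$ and $l-n$ is at most $KB_\eta(l,k)$. Summing over $z$ and using (3), we get
$$\mathbb Ee^{-2\theta(u-S_c)_+}\le KQ\ \mathbb Ee^{-\theta|u'-W|},$$
where $W=n_1-2\,\mathrm{Bin}(n_1,\eta)$ and $u'$ is $u$ or $u+hl$.

Suppose $n_1\ge u/(2\delta)$. Since $\sum_{j\in\mathbb Z}e^{-\theta|j|}=1/\delta$, (F4) bounds the last expectation by $\min\big(1,K\delta^{-1}(1+\eta n_1)^{-1/2}\big)$.

Otherwise $\mathbb EW=\delta n_1<u/2$, and (F2) gives $\mathbb P(W\ge3u/4)\le e^{-\delta u/16}$. The expectation is then at most $e^{-\delta u/16}+e^{-\theta u/4}$. In both cases it is at most $K(1+\delta\eta u)^{-1/2}$.

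(b) The first claims follow from $\eta s-a_0=\eta u-\delta a_0\in[0,\delta)$ and $u/\delta-2<s\le u/\delta$. If $k=0$, then $s=m$ and the probability equals $Q$.

Let $k\ge1$ and $i_0=\min(\sqrt{\eta s},1/\theta)$. For an integer $0\le i\le i_0$, the value $z=u+2i$ corresponds to $a=a_0-i$ and $b=k-a_0-i$, which satisfy $0\le a\le b\le l-s$. Put $f=\eta s-a_0\le\sqrt{\eta s}$. Then
$$a-\eta s=-f-i,\qquad b-\eta(l-s)=f-i.$$
So (4) and (F4) give $\mathbb P(S_c=z)\ge K^{-1}Q(1+\eta s)^{-1/2}$.

There are at least $\max(1,i_0)$ such values of $z$. If $\delta\ge1/2$, one value suffices, because $\eta s\le4\delta\eta u$. If $\delta<1/2$, their total probability is at least $K^{-1}Q\min\big(1,(\delta^2\eta s)^{-1/2}\big)$, and $\delta^2\eta s\le\delta\eta u$. □

The next lemma splits the class into about $R^V$ cells, each of which behaves like one classifier. Capping the size of each group, which keeps logarithms out of the chaining, is the idea of Talagrand (1994).

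**Lemma 4** *Let $\delta^2\le1/2$ and $\mathrm{VC}(\mathcal C)\le V$. Then $\mathcal C$ can be partitioned into at most $(KR)^V$ cells, each cell $\mathcal A$ having a center $c$ with the following properties. All members of $\mathcal A$ are within distance $4V/\delta^2$ of $c$. If a process $X$ satisfies $\mathbb Ee^{t(X_{c'}-X_{c''})}\le e^{t^2|c'\triangle c''|}$ for all $t,c',c''$, then*
$$\mathbb E\exp\Big(2\theta\max_{c'\in\mathcal A}(X_{c'}-X_c)\Big)\le K^V.$$

**Proof** Choose $J$ with $2^J\le\delta^{-2}<2^{J+1}$, and put $N_i=(K_0R2^{J-i})^V$. We have $l/(2^iV)\le2R2^{J-i}$. For a suitable $K_0$, (F1) therefore shows that $|\mathcal C|\le N_0$. Applied to a maximal $2^iV$-separated family, it also shows that for $1\le i\le J$ the class splits into at most $N_i$ pieces of diameter at most $2^{i+1}V$. (If $2^iV>l$, one piece suffices.)

Set $\mathcal C_0=\mathcal C$. Given $\mathcal C_{i-1}$, intersect it with each piece of level $i$. Divide each intersection into groups of size $2^{V+1}$, with at most one smaller group. Choose a representative in each group and link the members of the group to it. Let $\mathcal C_i$ be the set of representatives. By induction,
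$$|\mathcal C_i|\le N_i+2^{-V-1}\cdot2N_{i-1}=2N_i.$$
The centers are the members of $\mathcal C_J$. A cell consists of the classifiers whose chain of links ends at a given center.

Within a cell, level $J+1-g$ has at most $4^{Vg}$ links, each of length at most $2^{2-g}V/\delta^2$. Summing over $g\ge1$ proves the distance bound.

Let $M_g$ be the largest increment of $X$ along these links, and let $w_g=(\sqrt2-1)2^{-g/2}$, so that $\sum_gw_g\le1$. Hölder's inequality and $\theta\le4\delta$ give
$$\log\mathbb Ee^{2\theta\sum_gM_g}\le\sum_gw_g\log\mathbb Ee^{2\theta M_g/w_g}\le\sum_gw_g\Big(Vg\log4+\frac{4\theta^2}{w_g^2}\cdot\frac{2^{2-g}V}{\delta^2}\Big)\le KV.\quad\square$$

For the lower bound we need about $R^V$ classifiers of size $s$ that succeed almost independently. A code gives classifiers with small overlaps, but too few of them. Binary trees attached to $V$ of its positions supply the rest without raising the VC dimension.

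**Lemma 5** *There are absolute constants $D,K_1\ge4$ with the following property. Suppose $\delta u\ge DV$ and $2\delta u/V\le\rho\le l\delta^2/V$. Then some class of VC dimension at most $V$, containing $\emptyset$ and supported on at most $\rho V/\delta^2$ points, satisfies*
$$\mathbb P\big(\max_cS_c\ge u\big)\ge\Big(1+\frac{K_1^V}{\rho^{1/4}}+\frac{K_1^V}{\rho^V\phi(u)}\Big)^{-1}.$$

**Proof** We take $D$ large, so that $\rho\ge2D$ is large as well.

*Construction.* Let $s$ be as in Lemma 3(b), and put
$$n=10^4V,\qquad L=\lceil8/\delta^2\rceil,\qquad q=\Big\lfloor\frac{\rho V}{2\delta^2s}\Big\rfloor.$$
Let $d$ be the largest integer with $2^{d+1}L\le s/n$. The bounds on $s$ and the hypotheses give $q\ge1$, $d\ge0$ and $\rho/K\le q2^d\le\rho$.

Let $\mathcal W\subseteq[q]^n$ be a maximal set of words in which any two agree in at most $V-1$ positions. At most $2^nq^{n-V}$ elements of $[q]^n$ agree with a given word in $V$ or more positions, so $|\mathcal W|\ge2^{-n}q^V$. The letters in any $V$ positions determine a word of $\mathcal W$. Hence $|\mathcal W|\le q^V$, and for $j<V$ at most $\binom njq^{V-j}$ words of $\mathcal W$ agree with a given one in exactly $j$ positions.

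Write $s-VLd=s_1+\dots+s_n$ with integers $0\le s_i\le2s/n$. For each position $i\in[n]$ and each letter in $[q]$, reserve a separate block of $s_i$ points. If $i\le V$, attach to the block a complete binary tree of depth $d$, with $L$ new points on each edge. This uses at most
$$qs+qV2^{d+1}L\le2qs\le\rho V/\delta^2\le l$$
points.

To form a classifier, choose $w\in\mathcal W$ and take the $n$ blocks selected by its letters. Then add the points on one root-to-leaf path in each of the $V$ attached trees. Let $\mathcal C$ be the family of all such sets.

Each member has $s$ points, of which at most $3s/n$ belong to any one position. Members with different words thus share at most $s/2$ points. In particular $|\mathcal C|=|\mathcal W|2^{dV}$, and
$$K^{-V}\rho^V\le|\mathcal C|\le\rho^V.$$

*VC dimension.* Suppose $\mathcal C\cup\{\emptyset\}$ shatters $V+1$ points, and let $c$ contain them all. If two belong to the same position, then every member containing the one farther along the path contains the other. Here the block counts as the start of the path. This contradicts shattering.

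So the points belong to different positions, and one of them lies in a block at a position $i>V$. Every member containing the other $V$ points has the same word as $c$, and so contains this point too. This is again a contradiction.

*Second moment.* Let $E_c=\{S_c\ge u\}$ and $N=\sum_{c\in\mathcal C}I(E_c)$. Lemma 3(b) gives $\mathbb EN\ge K^{-V}\rho^V\phi$. Since $\mathbb P(N>0)\ge(\mathbb EN)^2/\mathbb EN^2$, it suffices to prove
$$\mathbb EN^2\le K^V\mathbb EN+(1+K^V\rho^{-1/4})(\mathbb EN)^2. \tag{5}$$

Put $\beta=\min(8\eta,e^{-\delta^2/4})$. We claim that, with the convention $0^0=1$,
$$\mathbb P(E_c\cap E_{c'})\le2\beta^{|c\triangle c'|/2}\,\mathbb P(E_c). \tag{6}$$
Condition on $S_c=z\ge u$. The error set $Y\triangle c$ consists of independent uniform subsets of $c$ and of its complement, of sizes $a$ and $b$. By (3),
$$a\le a_0\le\eta s,\qquad b\le k\le2\eta(l-s),\qquad l-s-2b\ge hl+u\ge\delta l/2.$$
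Both subsets therefore have density at most $x=\min(2\eta,1/2-\delta/4)$.

The event $S_{c'}\ge S_c$ requires the error set to cover at least half of $c\triangle c'$. By (F2) and Chernoff's bound, its conditional probability is at most $(4x(1-x))^{|c\triangle c'|/2}\le\beta^{|c\triangle c'|/2}$. Exchanging the roles of $c$ and $c'$ and adding proves (6).

Consider first pairs with the same word. If their paths in tree $i$ differ in the last $g_i$ edges, then $|c\triangle c'|=2L\sum_ig_i$. For fixed $c$ there are at most $2^{\sum g_i}$ such $c'$. Since $\beta^L\le e^{-2}$, these pairs, including the diagonal, contribute at most $2(1-2e^{-2})^{-V}\mathbb EN$ to $\mathbb EN^2$.

Pairs with different words have $|c\triangle c'|\ge s$. If $\beta^{s/2}\rho^V\le1$, they contribute at most $2\mathbb EN$ by (6), and (5) follows. It remains to treat the case
$$\beta^{-s}<\rho^{2V}. \tag{7}$$

In this case $\delta^2s<8V\log\rho$, so $\delta u\le24V\log\rho$. Since $s\ge u\ge4V$, we also have $8\eta\ge\beta\ge\rho^{-1/2}$. Using $l\delta^2\ge\rho V$, we obtain
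$$q\ge\frac{\rho}{32\log\rho}\ge\rho^{3/4},\qquad \delta-h=\frac{2u}l\le\frac{48\delta\log\rho}{\rho}\le\frac\delta2,\qquad\frac{u^2}m\le\frac{u^2}{\eta l}\le KV. \tag{8}$$

If the two words agree nowhere, then $c$ and $c'$ are disjoint. Then $\mathbb P(E_{c'}\mid S_c)$ is nonincreasing in $S_c$, so $\mathbb P(E_c\cap E_{c'})\le\mathbb P(E_c)\mathbb P(E_{c'})$. These pairs contribute at most $(\mathbb EN)^2$.

For the remaining pairs we pass to $\tilde{\mathbb P}$. Every set $A$ satisfies $\tilde{\mathbb P}(S_A=z)=e^{-\lambda z}\tilde{\mathbb P}(S_A=-z)$. Summing and using (F4), we get for every integer $v$
$$\tilde{\mathbb P}(S_A\ge v)\le e^{-\lambda v}\min\Big(1,\frac{K}{h\sqrt{1+p|A|}}\Big).$$
If $|A|\ge s/2$, then $h^2p|A|\ge\delta\eta u/24$ by (8). Use (F3), condition on $S_{c\cap c'}$, and apply this estimate to $c\setminus c'$ and $c'\setminus c$. This gives
$$\mathbb P(E_c\cap E_{c'})\le\frac{Ke^{-2\lambda u}}{1+\delta\eta u}\ \tilde{\mathbb E}e^{2\lambda S_{c\cap c'}}\le K^V\phi^2\Big(1+\frac{h^2}{p(1-p)}\Big)^{|c\cap c'|},$$
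where the last step uses Lemma 2 and (8).

The expression in parentheses is at most $1+\delta^2/(\eta(1-\eta))$. This is at most $e^{128\delta^2}$ when $\eta\ge1/64$, and at most $1/\eta\le(8\eta)^{-2}$ otherwise. In either case it is at most $\beta^{-512}$.

If the words agree in $j$ positions, then $|c\cap c'|\le3js/n$. By (7) and the choice of $n$, we get $\mathbb P(E_c\cap E_{c'})\le K^V\phi^2\rho^{j/2}$. These pairs therefore contribute at most
$$K^V\phi^2\,|\mathcal C|\,2^{dV}\sum_{j=1}^{V-1}\binom njq^{V-j}\rho^{j/2}\le K^V2^n\rho^{-1/4}(\rho^V\phi)^2\le K^V\rho^{-1/4}(\mathbb EN)^2.$$
This proves (5). □

**Proof of Theorem 1**

*Upper bound.* If $\delta^2>1/2$, then $|\mathcal C|\le(2eR)^V$ by (F1). Each $c$ has $\mathbb P(S_c\ge u)\le K\phi$, by Lemma 3(a) if $k\ge1$ and directly if $k=0$. A union bound finishes this case.

Let $\delta^2\le1/2$, and fix a cell $\mathcal A$ of Lemma 4 with center $c$. It suffices to show that $F=\{\max_{c'\in\mathcal A}S_{c'}\ge u\}$ has probability at most $K^V\phi$.

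We apply Lemma 4 to the centered process $X_{c'}=S_{c'}-\mathbb ES_{c'}$, both under $\mathbb P$ and conditionally on $S_c=z$. Under the conditional law, $Y\cap c$ and $Y\setminus c$ are independent uniform sets of fixed sizes. So under either law, (F2) gives $\mathbb Ee^{t(S_A-\mathbb ES_A)}\le e^{t^2|A|/2}$ for all sets $A$. The Cauchy–Schwarz inequality, applied to $c'\setminus c''$ and $c''\setminus c'$, then gives the increment condition of the lemma.

Condition on $S_c=z\ge0$. By (3), labels in $c$ have nonnegative mean and labels outside $c$ have nonpositive mean. Hence $S_{c'}-S_c\le X_{c'}-X_c$, and Markov's inequality gives
$$\mathbb P(F\mid S_c=z)\le K^Ve^{-2\theta(u-z)_+}.$$
By Lemma 3(a), $\mathbb P(F,\,S_c\ge0)\le K^V\phi$.

On $F\cap\{S_c<0\}$, some $c'\in\mathcal A$ has $S_{c'}-S_c\ge u$. The unconditional mean of such a difference is at most $4hV/\delta^2\le16V/\theta$. Lemmas 4 and 2 now give
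$$\mathbb P(F,\,S_c<0)\le K^Ve^{-2\theta u}\le K^VQe^{-2\delta u}\le K^V\phi.$$

*Lower bound, Case 1: $\delta u\ge2DV$.* Lemma 5 with $\rho=R-1\ge R/2$ gives
$$T(u)\ge\big(1+K_1^V(R-1)^{-1/4}+(2K_1)^V/\Psi\big)^{-1}\ge K^{-V}\min(1,\Psi). \tag{9}$$
It is thus enough to show that $T(u)\ge1/2$ when $\Psi\ge K_2^V$, for a large absolute constant $K_2$. The constants $K$ in this argument do not depend on $K_2$.

By Lemma 2, the assumption $\Psi\ge K_2^V$ gives $R\ge K_2$ and $\lambda u+u^2/l\le V\log(R/K_2)$. It follows in turn that
$$\delta u\le2V\log R,\qquad h\ge\frac\delta2,\qquad\lambda\le\frac{\log R}2,\qquad p\ge\frac1{2\sqrt R},\qquad\frac{u^2}m\le KV. \tag{10}$$
Let $V_0=\lfloor\log R/(16\log K_1)\rfloor$. Then $K_1^{2V_0}\le R^{1/8}$ and $\log R\le KV_0$. If $V\le2V_0$, the first inequality in (9) already gives $T(u)\ge1/2$.

Otherwise write $V=\sum_gV_g$ with integers $V_0\le V_g\le2V_0$. There are at least two parts, so $V_g\le2V/3$. Put
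$$u_g=\Big\lceil\Big(1+\frac1{\log R}\Big)\frac{uV_g}V\Big\rceil,\qquad\delta_g=h+\frac{2u_g}l,\qquad\rho=\frac{lh^2}V\ge\frac R8.$$
Then $u_g\le\min(u,2uV_g/V)$ and $\delta/2\le\delta_g\le\delta$. Consequently
$$DV_g\le\delta_gu_g\le4V_g\log R,\qquad 2\delta_gu_g/V_g\le\rho\le l\delta_g^2/V_g.$$
So Lemma 5 applies with parameters $(l,m,u_g,V_g,\rho)$. It gives a class $\mathcal C_g$ supported on at most $lV_g/V$ points.

Place these classes on disjoint sets, and let $\mathcal C$ consist of all unions of one member from each. Its VC dimension is at most $V$. Moreover $\max_{\mathcal C}S_c=\sum_gZ_g$, where $Z_g=\max_{\mathcal C_g}S_c\ge0$.

By (10), we have $\lambda u_g\le\lambda uV_g/V+KV_g$, $u_g^2/m\le KV_g$ and $\delta_gu_g\le KV_g^2$. Lemma 2 therefore gives
$$\rho^{V_g}\phi(u_g)\ge K^{-V_g}\big(R^Ve^{-\lambda u}\big)^{V_g/V}\ge(K_2/K)^{V_g}.$$
For large $K_2$, Lemma 5 yields
$$\mathbb P(Z_g<u_g)\le2R^{-1/8}+e^{-V_0}\le\frac1{4\log R}.$$
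By Markov's inequality, with probability at least $1/2$ the sum of $V_g/V$ over the indices with $Z_g<u_g$ is at most $1/(2\log R)$. On this event,
$$\sum_gZ_g\ge\Big(1+\frac1{\log R}\Big)\Big(1-\frac1{2\log R}\Big)u\ge u.$$

*Case 2: $\delta u<2DV$ and $\delta\le1/2$.* Let $R_0$ be a large absolute constant. If $R\le R_0$, take the class $\{\emptyset,c\}$ with $c$ as in Lemma 3(b). It gives $T(u)\ge\phi/K\ge(KR_0)^{-V}\Psi$.

If $R>R_0$, put $u'=\lceil2DV/\delta\rceil$ and $\delta'=h+2u'/l$. Since $m\ge\eta l\ge l/4$,
$$u<u'\le\frac{3D\delta l}{R-1}\le\frac{\delta l}8\le m.$$
Hence $\delta\le\delta'\le5\delta/4$ and $2DV\le\delta'u'\le4DV$. The first bound of Lemma 2 gives $\phi(u')\ge e^{-5\delta'u'}$. So $\Psi(u')\ge(R_0e^{-20D})^V\ge K_2^V$, and Case 1 gives $T(u)\ge T(u')\ge1/2$.

*Case 3: $\delta u<2DV$ and $\delta>1/2$.* If $u\le V$, the class of all sets with at most $V$ points gives $T(u)=1$. So assume $V<u<4DV$.

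Put $\gamma=2^u(u/l)^V$ and $M=\lceil1/(8\gamma)\rceil$. Since $R\le2l/V$, we have $M\ge K^{-V}R^V$. Draw $M$ independent uniform $u$-element sets, independently of $Y$. Keep those that meet every other drawn set in fewer than $V$ points.

The kept sets, together with $\emptyset$, form a class of VC dimension at most $V$, because any $V$ points lie in at most one member. Given one drawn set and $Y$, that set is discarded with probability at most $(M-1)\gamma\le1/8$.

Given $Y$, each drawn set lies inside $Y$ independently with probability
$$r=\binom mu\Big/\binom lu\ge(p/e)^u\ge(2e)^{-u}Q.$$
Such a set has $S_c=u$. The number $N$ of kept sets inside $Y$ satisfies $\mathbb EN\ge\frac78Mr$ and $\mathbb EN^2\le Mr+(Mr)^2$. Hence
$$\mathbb P(N>0)\ge\frac{49}{64}\cdot\frac{Mr}{1+Mr}\ge\min\Big(\frac12,\frac{Mr}4\Big)\ge\min\Big(\frac12,K^{-V}\Psi\Big).$$
Some realization of the class does at least as well as this average. □

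### 3.2 Rates, critical values and the leave-one-out error

We first express the upper bound in terms of $p$ rather than $\eta$. From $\delta=h+2u/l$ and $p=\eta+u/l$,
$$R\le32\Big(1+\frac{lh^2}V\Big)e^{u^2/(4lV)},\qquad1+hpu\le(1+\delta\eta u)\,e^{u^2/l}.$$
Theorem 1 and Lemma 2 then give
$$T(u)\le K^V\Big(1+\frac{lh^2}V\Big)^V\ \frac{e^{-\lambda u-u^2/(4l)}}{\sqrt{1+hpu}}. \tag{11}$$

In the setting of (1) the sample is random, and $p_0$ is the quantity that Golland et al. call $P(c_0)$. As usual, we assume that $G_l$ is measurable.

**Corollary 6** *Let the sample be i.i.d. with $\mathbb P(y=1)=p_0\le1/2$, let $\mathrm{VC}(\mathcal C)\le V$, and let $t>0$. If $0<p_0<1/2$, then (2) holds with probability at least $1-e^{-t}$. In all cases, $G_l(\boldsymbol\pi)\le K\sqrt{(V+t)/l}$ with probability at least $1-e^{-t}$.*

**Proof** Write $R_k=1+(l-2k)^2/(lV)$, and fix an integer $u\ge1$. Conditionally on a sample with $m\ge u$ positive labels,
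$$\mathbb P(lG_l\ge u)\le K^VR_k^V\binom lk\Big/\binom lm,\qquad k=m-u.$$
For $m\le l/2$ this follows from Theorem 1. For $m>l/2$ and $k<l-m$, it follows by complementing $Y$ and all classifiers, which preserves errors and VC dimension. For $m>l/2$ and $k\ge l-m$, the right side is at least one.

Let $\lambda_0=\log((1-p_0)/p_0)$ and $U\sim\mathrm{Bin}(l,p_0)$. Averaging over $m$ gives
$$\mathbb P(lG_l\ge u)\le K^Ve^{-\lambda_0u}\sum_k\binom lkp_0^k(1-p_0)^{l-k}R_k^V=K^Ve^{-\lambda_0u}\,\mathbb ER_U^V.$$
We have $R_U^V\le8^V(1+lh_0^2/V)^Ve^{(U-lp_0)^2/l}$, and the last factor has mean at most $3$ by Hoeffding's inequality. This proves (2).

For the second claim, let $m\le l/2$ and $u\ge\sqrt{lV}$. Then $V\log(1+lh^2/V)\le2h\sqrt{lV}\le\lambda u$, so (11) gives $T(u)\le K^Ve^{-u^2/(4l)}$. For $m>l/2$, complementing lowers $lG_l$ by $2m-l$. By Hoeffding's inequality, $2m-l\le\sqrt{2l(t+1)}$ except with probability $e^{-t-1}$. □

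The second bound has the classical form. We include it because the two bounds together imply (1). If $t\le lh_0^2$, use $t/(l\lambda_0)\le\sqrt{t/l}$. Otherwise use $\sqrt{V/l}\le V/(lh_0)+\sqrt{t/l}$.

We return to a fixed sample. Set $T(0)=1$, and let $u_t$ be the largest $u\in\{0,\dots,m\}$ with $T(u)\ge e^{-t}$. An observed gain has p-value below $e^{-t}$ for every class of dimension at most $V$ exactly when it exceeds $u_t$.

**Corollary 7** *Let $0<\kappa\le p<1/2$, $\Lambda=lh^2/V\ge2$ and $\log2\le t\le V\sqrt\Lambda$. Then*
$$\lambda u_t=V\log\Lambda+t-\tfrac12\log(V\log\Lambda+t)+O(V),$$
*where the implied constant depends only on $\kappa$.*

**Proof** Put $\tau=V\log\Lambda+t\ge1$. Let $K_\kappa$ denote constants depending only on $\kappa$, and let $A$ be large in terms of $\kappa$. Note that $2h\le\lambda\le K_\kappa h$.

If $\lambda u\ge\tau-\frac12\log\tau+AV$, then $hpu\ge\tau/K_\kappa$. So (11) gives $T(u)\le K_\kappa^Ve^{-AV-t}<e^{-t}$, which proves the upper bound.

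For the lower bound, let $u=\lfloor(\tau-\frac12\log\tau-AV)/\lambda\rfloor$. Since $\lambda\le K_\kappa$, it suffices to show $u_t\ge u$, and we may assume $u\ge1$. Then $AV\le\tau\le2V\sqrt\Lambda$, so
$$u\le\sqrt{lV}\le2l/A\le m,\qquad u^2/m\le V/\kappa,\qquad\delta u\le\tau/2+2V\le\tau.$$
Lemma 2 gives $\Psi(u)\ge K_\kappa^{-V}\Lambda^Ve^{-\lambda u}\tau^{-1/2}\ge K_\kappa^{-V}e^{AV-t}$. Theorem 1 now gives $T(u)\ge e^{-t}$. □

The upper bound also covers cross-validation for exact empirical risk minimizers. The reason is the known fact that their leave-one-out error is never below their training error (see Kearns and Ron, 1999).

**Proposition 8** *Suppose the algorithm minimizes training error over a class of VC dimension at most $V$, with any rule for ties. If it makes $k=m-u$ leave-one-out errors, where $1\le u\le m\le l/2$, then the permutation p-value of this statistic is at most $K^V\Psi(u)$.*

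**Proof** Fix any labelling. Let $c$ be optimal on the full sample, with $j$ errors, and let $i$ be one of these errors. The classifier trained without $i$ makes at most $j-1$ errors on the other points and at least $j$ errors overall, so it errs at $i$. Thus there are at least $j$ leave-one-out errors, and Theorem 1 applies. □

### 3.3 Comments on the results

Theorem 1 is a worst-case statement, and its extremal classes depend on $l$, $m$, $u$ and $V$. A particular class can have a much smaller p-value, and class-dependent bounds can then do better. The lower bounds concern the test conditionally on the sample. We do not claim a matching lower bound after averaging over an i.i.d. sample.

The constant $K$ has not been optimized. The theorem describes what VC dimension alone can guarantee, and on small data sets one should still compute the p-value by permutation.

## 4. Conclusion and Open Problems

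We have determined the worst-case permutation p-value over classes of VC dimension $V$, up to a factor $K^V$, for all values of the parameters. Three questions remain.

1. *The remaining factor.* What are the best constants in the two factors $K^{\pm V}$?

2. *Geometric classes.* Our extremal classes are combinatorial. How close to $\Psi(u)$ can half-spaces come on a suitably chosen sample?

3. *Surrogate losses.* Proposition 8 requires exact minimization of the training error. It would be useful to have an estimate of similar precision for the cross-validation error of support vector machines.
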